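# Amplification of NLP subproblem residuals in convex MINLP over a box

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex mixed integer nonlinear programs whose $n$ integer variables range over a box and whose NLP subproblems are feasible and satisfy a growth condition of order $q\ge2$. The problem is accessed only through an NLP solver with stationarity residual at most $\delta$. In one subproblem this residual costs $O(\eta)$, where $\eta$ is proportional to $\delta^{q/(q-1)}$.

We prove that every deterministic method making $T\le e^{cn}$ solver calls has worst-case error $\Omega((n/\log T)^{q/(q-1)}\eta)$, and that every randomized one has worst-case error $\Omega(n\eta/\log T)$. Exact outer approximation solves the hard instances in two iterations. Conversely, a deterministic method with polynomially many calls has error $O(n^{q/(q-1)}\eta)$, plus constant multiples of the complementarity residual and of the variation of the value function over a unit cell. When these two terms are negligible, a stationarity tolerance $n$ times tighter than for a single subproblem is necessary and sufficient for such methods, up to logarithmic factors.

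**Keywords:** Mixed integer nonlinear programming, outer approximation, generalized Benders decomposition, inexactness, oracle complexity.

## 1 Introduction

Generalized Benders decomposition (GBD), due to Geoffrion [8], and outer approximation (OA), due to Duran and Grossmann [6] and extended by Fletcher and Leyffer [7], build their cuts from solutions of NLP subproblems. Li and Vicente [13] allowed these solutions to satisfy the Karush–Kuhn–Tucker (KKT) conditions only up to residuals. Their modified algorithms solve a perturbed problem, which asks for the best inexact solution over all discrete assignments. The guarantee needs bounds on the residuals for every pair of assignments [13, Assumptions 2.1 and 2.2]. As they note, enforcing these bounds would defeat the purpose of inexact solution.

Other treatments avoid pairwise conditions. Zakeri, Philpott, and Ryan [18] use dual feasible cuts, which have no stationarity residual. When such a residual is present, a cut can be made valid by lowering it, at a cost of up to the residual times the diameter of the continuous domain (see Guigues [10]). The transfer theorem of Kerger et al. [11] loses the product of the gradient error, the radius of the domain, and the number of iterations. Tamm and Kronqvist [16] show that OA may need arbitrarily high precision to separate an iterate.

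More is known for continuous problems when only approximate function values are available. The randomized method of Belloni et al. [5] amplifies their error by a factor $O(n)$, and lower bounds are given in [14, 15]. Those lower bounds do not apply to OA or GBD, which also see gradients, multipliers, and residuals.

In this paper we ask how close to the perturbed problem any method can come without the pairwise assumptions. We work with

$$
P:\qquad \min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\in X\cap\mathbb Z^n,\quad y\in\mathbb R^{n_c},
$$

where $X=[-R,R]^n$, $R$ is a positive integer, and $f$ and $g$ are convex and continuously differentiable. Its optimal value is $f^*$. A pair $(x,y)$ is called *feasible* if $x\in X$ and $g(x,y)\le0$, whether or not $x$ is integral. Fixing $x$ gives the subproblem NLP$(x)$, with optimal value $\varphi(x)$.

**Assumption 1.1** *There are $q\ge2$, $\mu>0$, and $\omega\ge0$ with the following properties. For every $x\in X$, NLP$(x)$ has a solution $y^*(x)$, and*

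$$f(x,y)\ge\varphi(x)+\mu\|y-y^*(x)\|^q\quad\text{for all feasible }(x,y).$$

*Moreover, $|\varphi(x)-\varphi(x')|\le\omega$ for all $x,x'\in X$ with $\|x-x'\|_\infty\le1$.*

The case $q=2$ includes strongly convex subproblems, and $q>2$ admits degenerate ones. The number $\omega$ bounds the loss from rounding. An allowance of this kind is needed, since finding an exact integer optimum takes exponentially many queries even with exact information [4].

At a discrete assignment $x^j$, the solver returns a feasible $y^j$ and multipliers $\lambda^j\ge0$ such that

$$
\nabla_yf(x^j,y^j)+\sum_i\lambda_i^j\nabla_yg_i(x^j,y^j)=r^j,\qquad \lambda_i^jg_i(x^j,y^j)=s_i^j,
$$

with $\|r^j\|\le\delta$ and $\|s^j\|_1\le\sigma$. It also reports the values and gradients of $f$ and $g$ at $(x^j,y^j)$.

A *method with budget $T$* knows $n,R,q,\mu,\omega,\delta,\sigma$, makes at most $T$ adaptive calls, and outputs a discrete assignment $\hat x$. It has no other access to $f$ and $g$, but its remaining computations are unrestricted. Its *error* is $\varphi(\hat x)-f^*$. This covers OA and GBD with any cuts formed from these data, any master problem, and any tolerance rule that stays at or above $\delta$.

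Throughout, $\delta>0$, $\|\cdot\|$ is the Euclidean norm, and

$$q^*=\frac q{q-1},\qquad \eta=\left(\frac{\delta^q}{\mu}\right)^{1/(q-1)}.$$

The perturbed problem has optimal value within $2(\sigma+\eta)$ of $f^*$; see (7) below.

Section 2 proves the lower bounds, of order $(n/\ln T)^{q^*}\eta$ for deterministic methods and $n\eta/\ln T$ for randomized ones, when $T\le e^{cn}$. Section 3 gives a deterministic method with error $O(\omega+\sigma+n^{q^*}\eta)$ and a number of calls polynomial in $n$ and $\log R$, together with a trade-off for larger budgets. Section 4 discusses what remains open. The Appendix shows that for $q=2$ the hard subproblems can be well conditioned.

## 2 Lower bounds for inexact decomposition

### 2.1 The inexact cuts without the pairwise assumptions

For the algorithms of [13], the error cannot be bounded in terms of $n$, $\omega$, $\sigma$, and $\eta$ alone.

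**Example 2.1** Take $n=1$, no constraints, and $f(x,y)=\frac12(y-bx)^2-\omega x$ with $b=2\omega/\delta$. Then $\varphi(x)=-\omega x$. At $x^0=-R$ the solver may return $y^0=bx^0-\delta$, where $\nabla f=(\omega,-\delta)$. The inexact OA and GBD cuts of [13] both read $\alpha\ge f(x^0,y^0)+\omega(x+R)$. Both algorithms stop at once, with error $2R\omega$.

### 2.2 A family of hard instances

To treat all methods, we construct functions whose inexact solutions give the same first order data although their minimizers differ.

Let $B(\xi)=\|\xi\|^q$ on $\mathbb R^n$ and $W(w)=|w|^q$ on $\mathbb R$. Write $D_B(\xi',\xi)=B(\xi')-B(\xi)-\nabla B(\xi)^\top(\xi'-\xi)$, and define $D_W$ likewise.

**Lemma 2.1** *With $\rho=\max\{\|\xi\|,\|\xi'\|\}$,*

$$\frac1{4q}\rho^{q-2}\|\xi'-\xi\|^2\le D_B(\xi',\xi)\le\frac{q^2}2\rho^{q-2}\|\xi'-\xi\|^2.$$

*The same bounds hold for $W$. In particular, $D_W(w',w)\ge\mu_0|w'-w|^q$ with $\mu_0=2^{-q}/q$.*

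**Proof.** Put $\Delta=\xi'-\xi$. Then $D_B(\xi',\xi)=\int_0^1(1-s)\Delta^\top\nabla^2B(\xi+s\Delta)\Delta\,ds$. The eigenvalues of $\nabla^2B(z)$ lie between $q\|z\|^{q-2}$ and $q(q-1)\|z\|^{q-2}$, which gives the upper bound.

Since $\|\Delta\|\le2\rho$, the point at parameter distance $s\le1/2$ from the endpoint of norm $\rho$ has norm at least $(1-2s)\rho$. Its weight in the integral is at least $s$. The lower bound follows from $\int_0^{1/2}s(1-2s)^{q-2}ds=1/(4q(q-1))$. The last claim uses $\rho\ge|w'-w|/2$. ∎

**Lemma 2.2** *Let $0<\theta\le1/6$ and $a\in\mathbb R^n$, and set*

$$t=\left(\frac{\|a\|^2}{4\theta}\right)^{1/(q-1)},\qquad E=t^q,\qquad u=\frac t\theta\,a.$$

*Suppose that $E\ge16$, and let $S\subset\mathbb R^n$ be a nonempty finite set such that, for all $\xi,\xi'\in S$,*

$$|a^\top\xi|\le\theta\|\xi\|,\tag{1}$$

$$\theta^{q-2}\big(a^\top(\xi'-\xi)\big)^2\le\frac{\|\xi'-\xi\|^2}{4q^3}.\tag{2}$$

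*Then there is a convex, continuously differentiable $\Phi:\mathbb R^n\times\mathbb R\to\mathbb R$ with these properties.*

1. *For $\xi\in S$, $\Phi(\xi,0)=B(\xi)$ and $\nabla\Phi(\xi,0)=(\nabla B(\xi),1)$.*
2. *The global minimum of $\Phi$ is $-E$, and it is attained with $\xi=u$.*
3. *At the minimizer of $\Phi(0,\cdot)$ one has $\nabla\Phi=(-a,0)$.*
4. *For all $\xi,y,y'$, $\Phi(\xi,y')\ge\Phi(\xi,y)+\partial_y\Phi(\xi,y)(y'-y)+\mu_0|y'-y|^q$.*
5. *The function $\min_y\Phi(\cdot,y)$ has Lipschitz constant at most $2\|a\|+q\max_{\xi\in S}\|\xi\|^{q-1}$.*

**Proof.** We take

$$\Phi(\xi,y)=y+W(w)+G(\xi,w),\qquad w=y+a^\top\xi,\tag{3}$$

with $G$ convex. Let $\bar w\in(-1,0)$ solve $W'(\bar w)=-1/2$, and note that $a^\top u=4E$. We prescribe the following data for $G$.

| Type | Point | Value | Gradient |
|---|---|---|---|
| I | $(\xi,w)$ with $\xi\in S$, $w=a^\top\xi$ | $B(\xi)-W(w)$ | $(\nabla B(\xi),-W'(w))$ |
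| II | $(0,\bar w)$ | $W(\bar w)$ | $(0,W'(\bar w))$ |
| III | $(u,0)$ | $3E$ | $(a,-1)$ |

Each point, with its value and gradient, defines an affine function, which we call its plane.

**Part I. Each plane lies strictly below the prescribed value at every other point.**

At type I points, (1) gives $W(w)\le\theta^qB(\xi)\le B(\xi)/36$.

Consider first a type I plane. At another type I point $(\xi',w')$, the value exceeds the plane by $D_B(\xi',\xi)-D_W(w',w)$. By Lemma 2.1, (1), and (2), this is at least $\rho^{q-2}\|\xi'-\xi\|^2/(8q)>0$.

At the type II point, this plane equals

$$-(q-1)(B(\xi)-W(w))-W'(w)\bar w\ \le\ W(\bar w)-(q-1)(B(\xi)-2W(w)),$$

by Young's inequality. It is therefore less than $W(\bar w)$ when $\xi\ne0$. When $\xi=0$, it equals $0<W(\bar w)$.

At the type III point, with $\beta=1-\theta^q$, this plane equals

$$-(q-1)(B(\xi)-W(w))+\nabla B(\xi)^\top u\ \le\ -(q-1)\beta\|\xi\|^q+qt\|\xi\|^{q-1}\ \le\ \frac{t^q}{\beta^{q-1}}.$$

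Since $\beta^{q-1}\ge1-(q-1)6^{-q}\ge1/2$, it is at most $2E<3E$.

The type II plane is the tangent of $W$ at $\bar w$. At a type I point with $\xi\ne0$ it is at most $W(w)<B(\xi)-W(w)$. At $(0,0)$ and at $(u,0)$ it is negative.

The type III plane is $-E+a^\top\xi-w$. It equals $-E<0$ at the type I points, whose values are nonnegative. It equals $-E-\bar w<0$ at the type II point.

**Part II. Construction of $G$ and verification of the properties.**

Let $G$ be the maximum of the planes, convolved with a smooth even probability density of sufficiently small support. By Part I, $G$ agrees with each plane near the corresponding point. Hence $G$ is smooth and convex and has the prescribed data.

From (3),

$$\partial_y\Phi=1+W'+\partial_wG,\qquad \nabla_\xi\Phi=(W'+\partial_wG)\,a+\nabla_\xi G.$$

The type I and type II data give properties 1 and 3. The type III data give $\nabla\Phi(u,-a^\top u)=0$ and $\Phi(u,-a^\top u)=-E$, which is property 2. Property 4 follows from Lemma 2.1.

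Finally, $\min_y\Phi(\xi,y)=-a^\top\xi+\min_w\{w+W(w)+G(\xi,w)\}$. Since $\nabla_\xi G$ is an average of prescribed gradients, property 5 follows. ∎

### 2.3 The lower bound

We now hide the direction $a$ by concentration of measure, as is done for function values in [14, 15]. Against a deterministic method, $a$ can also be chosen nearly orthogonal to all differences of queried points. This second use of concentration resembles the argument of Bárány and Füredi [2] for volume computation.

**Theorem 2.1** *There is an absolute constant $c>0$ such that the following holds for all $q\ge2$, $\mu,\delta>0$, $R\ge1$, and $T\ge1$ with $\ln(T+2)\le cn$.*

*(a) For every deterministic method with budget $T$, there are an instance and a solver on which its error is at least*

$$c\left(\frac n{\ln(T+2)}\right)^{q^*}\eta.$$

*(b) For every randomized method with budget $T$, there are an instance and a solver on which, with probability at least $1/2$, its error is at least $c\,n\eta/\ln(T+2)$.*

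*The instances have one continuous variable and no constraints $g$, and they satisfy Assumption 1.1 with $\omega=n^{2+q/2}\eta/R$. They have no integrality gap. Exact OA and exact GBD, started at $x^0=0$, solve them with two subproblems.*

**Proof.** We take $c=10^{-6}$.

**Part I. Choice of the instances.**

Rescaling $f$ and $y$ produces any pair $(\mu,\delta)$ and multiplies $\eta$, $\omega$, and the error by a common factor. We may thus assume that $\delta=1$ and $\mu=\mu_0$, so that $1\le\eta\le8$.

Put $\Lambda=\sqrt{4\ln(T+2)}$ and $m=n/\Lambda^2$. For $\zeta\in\{-1,1\}^n$ let $a=\theta\zeta/\Lambda$, where

$$\theta=\tfrac16\ \text{ in case (a)},\qquad \theta=\tfrac16m^{-1/q}\ \text{ in case (b)}.$$

Then $\|a\|^2=\theta^2m$. In Lemma 2.2 we get $E=(m/24)^{q^*}$ in case (a) and $E=m/24^{q^*}$ in case (b). In both cases $\theta\le1/6$ and $16\le E\le m^2$.

Set $h=t/(\Lambda R)$, which does not depend on $\zeta$, and note that $u=hR\zeta$. Given $S\subset h(X\cap\mathbb Z^n)$ satisfying (1) and (2), the instance is $f(x,y)=\Phi(hx,y)$. By property 2, $f^*=-E$ is attained at the vertex $R\zeta$, and there is no integrality gap. Property 4 gives the growth condition.

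The solver returns $y=0$ when $hx\in S$, and the exact solution otherwise. When $hx\in S$, its entire answer is

$$y=0,\qquad f=B(hx),\qquad\nabla_xf=h\nabla B(hx),\qquad r=1.\tag{4}$$

This answer does not depend on $\zeta$.

For $hx\in S$, properties 1 and 4 give $\varphi(x)\ge\min_y\{y+\mu_0|y|^q\}\ge-\eta\ge-8$. Any output with $h\hat x\in S$ therefore has error at least $E-8\ge E\eta/16$. This implies the stated bounds, so it remains to force $h\hat x\in S$.

We use Hoeffding's inequality: for fixed $v$ and uniformly random $\zeta$,

$$\Pr\big(|\zeta^\top v|>\Lambda\|v\|\big)\le2e^{-\Lambda^2/2}=\frac2{(T+2)^2}.$$

**Part II. Deterministic methods.**

Run the method, answering every call by (4). Let $S$ consist of $0$ and the points $hx$ for which $x$ was queried or output. There are fewer than $(T+2)^2/2$ pairs in $S$. Hence some $\zeta$ satisfies $|a^\top(\xi'-\xi)|\le\theta\|\xi'-\xi\|$ for all $\xi,\xi'\in S$.

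This gives (1), because $0\in S$. It gives (2), because $6^q\ge4q^3$ for $q\ge2$. On the resulting instance the method repeats the same run, so $h\hat x\in S$.

**Part III. Randomized methods.**

For each $\zeta$, use

$$S_\zeta=\{hx:\ x\in X\cap\mathbb Z^n,\ |\zeta^\top x|\le\Lambda\|x\|\}.$$

Condition (1) holds by definition. Condition (2) follows from the Cauchy–Schwarz inequality, since $\theta^{q-2}\|a\|^2=\theta^qm=6^{-q}$.

Fix the random bits of the method and run it against (4). With probability at least $1-2(T+1)/(T+2)^2\ge1/2$ over $\zeta$, all its queries and its output lie in $h^{-1}S_\zeta$. In that event the run on the actual instance is the same. Averaging gives a single $\zeta$ for which this happens with probability at least $1/2$ over the random bits.

**Part IV. The remaining properties.**

Every $\xi\in S$ has $\|\xi\|\le\|u\|=t\sqrt m$, and a unit cell has diameter $\|u\|/R$ in the variable $\xi$. By property 5 and $m\le n/4$, the variation of $\varphi$ between points at $\ell_\infty$ distance at most one is at most

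$$\frac{2\|a\|\|u\|+q\|u\|^q}R=\frac{(8+qm^{q/2})E}R\le\frac{n^{2+q/2}}R\le\omega.$$

By property 3, the exact solution of NLP$(0)$ yields the cut $\alpha\ge\varphi(0)-ha^\top x$ in both OA and GBD. The only optimal assignment of the master problem is then $R\zeta$. By property 2, the next cut is $\alpha\ge f^*$ and the upper bound becomes $f^*$, so both algorithms stop. ∎

The lower bounds do not depend on $R$, whereas $\omega\to0$ as $R$ grows. They are therefore not an effect of rounding.

## 3 A nearly matching deterministic method

### 3.1 Cuts with predicted continuous variables

For the analysis, we add a constant to $f$ so that $\inf_X\varphi=0$. Then $0\le\varphi\le2R\omega$ on $X$, and $0\le f^*\le\omega$. The growth condition can be written as

$$\delta\|y-y^*(x)\|\le\eta^{1/q^*}\big(f(x,y)-\varphi(x)\big)^{1/q}.\tag{5}$$

Let $f^j=f(x^j,y^j)$ and $p^j=\nabla_xf(x^j,y^j)+\sum_i\lambda_i^j\nabla_xg_i(x^j,y^j)$. Convexity of the Lagrangian gives, for every feasible $(x,y)$,

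$$f(x,y)\ge f^j-\sigma+(p^j)^\top(x-x^j)+(r^j)^\top(y-y^j).\tag{6}$$

We use Young's inequality in the form $A^{1/q^*}Z^{1/q}\le A+Z/2$ for $A,Z\ge0$. Applying (6) at $(x^j,y^*(x^j))$ and then (5), we obtain

$$\varphi(x^j)\le f^j\le\varphi(x^j)+2(\sigma+\eta).\tag{7}$$

The cuts of [13] discard the last term of (6). We keep it and replace $y$ by a prediction formed from earlier solutions. The next lemma bounds the error of such predictions.

**Lemma 3.1** *Let $(x_i,y_i)$ be finitely many feasible pairs with $f(x_i,y_i)\le H$. If $\sum_ib_i=0$ and $\sum_ib_ix_i=0$, then*

$$\delta\Big\|\sum_ib_iy_i\Big\|\le\|b\|_1\,\eta^{1/q^*}H^{1/q}.$$

**Proof.** By scaling, assume that $\|b\|_1=2$. The positive and negative parts of $b$ then define two convex combinations $(\bar x,y^+)$ and $(\bar x,y^-)$ with the same $\bar x$. Both are feasible and have objective value at most $H$. Apply (5) to each and use the triangle inequality. ∎

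Fix $\gamma\ge1$ and feasible pairs $z_i=(x_i,y_i)$, $i=0,\dots,\nu$, with $\nu\ge1$. Define

$$(x(c),y(c))=z_0+\sum_{i=1}^\nu c_i(z_i-z_0),\qquad C_0=\{c\in\mathbb R^\nu:\|c\|_1\le\gamma,\ x(c)\in X\}.$$

A *search* of a nonempty polytope $C\subset C_0$ starts with $C^1=C$ and repeats the following for $j=1,\dots,\lceil3\nu\ln(2R)\rceil$.

1. Compute the centroid $c^j$ of $C^j$, relative to the affine hull of $C$.
2. Call the solver at a point $x^j\in\{-R+1,\dots,R-1\}^n$ with $\|x^j-x(c^j)\|_\infty\le1$.
3. Put $L_j(c)=(p^j)^\top x(c)+(r^j)^\top y(c)$. Stop if $L_j$ is constant on $C$. Otherwise set $C^{j+1}=\{c\in C^j:L_j(c)\le L_j(c^j)\}$.

The search returns the smallest $f^j$, with its pair $(x^j,y^j)$ and its centroid $c^j$. Set

$$V_{\min}=16(\omega+\sigma)+8(24\gamma)^{q^*}\eta.$$

**Lemma 3.2** *Let $V\ge V_{\min}$ and $f(z_i)\le2V$ for all $i$. If $\bar c\in C$ satisfies $\varphi(x(\bar c))\le V$, then the search returns a value of at most $\varphi(x(\bar c))+V/4$.*

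**Proof.** By Grünbaum's theorem [9], a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side. Unless the search stops early, its last set thus has smaller relative volume than $C'=\bar c+(C-\bar c)/(2R)$.

Whether or not it stops early, there are $c\in C'$ and $j$ with $L_j(c)\ge L_j(c^j)$. Put $x'=x(c)$ and $x''=2x^j-x(c^j)$. Both points lie in $X$. By convexity and Assumption 1.1,

$$\varphi(x')\le\varphi(x(\bar c))+\omega,\qquad\varphi(x'')\le f^j+\omega.$$

Adding (6) at $(x',y^*(x'))$ and at $(x'',y^*(x''))$ gives

$$\varphi(x')+\varphi(x'')\ge2f^j-2\sigma+L_j(c)-L_j(c^j)+(r^j)^\top d,$$

where $d=y^*(x')+y^*(x'')-2y^j-y(c)+y(c^j)$. Hence $U=f^j-\varphi(x(\bar c))$ satisfies

$$U\le2(\omega+\sigma)+\delta\|d\|.\tag{8}$$

Expand $y(c)-y(c^j)$ in terms of the $y_i$. This writes $d$ as a combination of the $y$-parts of feasible pairs. The coefficients sum to zero, and their absolute values sum to at most $4+2\|c-c^j\|_1\le8\gamma$. The same combination of the $x$-parts vanishes.

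Suppose that $U>V/4$. The pairs involved have objective values at most $\max\{2V,\,V+U+\omega\}\le8U$. Lemma 3.1 then gives

$$\delta\|d\|\le24\gamma\,\eta^{1/q^*}U^{1/q}\le(24\gamma)^{q^*}\eta+U/2.$$

With (8), this yields $U\le V_{\min}/4\le V/4$, a contradiction. ∎

### 3.2 The algorithm

We must store enough pairs of low objective value to represent an optimal assignment with $\|c\|_1\le\gamma$. The plan follows the barycentric spanners of Awerbuch and Kleinberg [1]. The next lemma combines Barvinok's tensor power argument [3] with a determinant update of the kind used by Khachiyan [12].

For an integer $1\le k\le n$, set

$$N=\binom{n+k-1}k,\qquad\tau=(5N)^{1/(2k)},\qquad\gamma=\tau^2,\qquad M=2kN\log_2(2nR).$$

Since $N\le(2en/k)^k$, we have $\gamma\le28n/k$. Also $M\ge N\ge n$.

**Lemma 3.3** *Let $v_1,\dots,v_{n+J}\in[-2R,2R]^n$, where $v_1,\dots,v_n$ are the unit vectors $e_1,\dots,e_n$ up to sign. Suppose that for every $j>n$ there is a vector $\ell_j$ with $\ell_j^\top v_j\ge\tau$ and $|\ell_j^\top v_i|\le1$ for all $i<j$. Then $J\le M$.*

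**Proof.** Work in the $N$-dimensional Euclidean space of symmetric $k$-tensors, with $u_j=v_j^{\otimes k}$. Define $\Sigma_n=n^{-k}I$ and

$$\Sigma_j=\frac{N\Sigma_{j-1}+u_ju_j^\top}{N+1}\quad\text{for }j>n.$$

Let $b=\ell_j^{\otimes k}$. Since $\|\ell_j\|_\infty\le1$, we have $b^\top\Sigma_nb\le1$. Since $|b^\top u_i|\le1$ for $i<j$, also $b^\top\Sigma_{j-1}b\le1$. The Cauchy–Schwarz inequality gives $u_j^\top\Sigma_{j-1}^{-1}u_j\ge(b^\top u_j)^2\ge5N$. Therefore

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}\ge6\left(\frac N{N+1}\right)^N\ge2.$$

All eigenvalues of every $\Sigma_j$ are at most $(4nR^2)^k$. Thus $2^J\le(2nR)^{2kN}$. ∎

Let $K$ be a centrally symmetric polytope with $\pm e_i\in K\subset[-2R,2R]^n$ for all $i$, and let $K^\circ$ be its polar. Then there is a symmetric set $Q$ with

$$Q\subset K^\circ\subset\tau\operatorname{conv}Q,\qquad|Q|\le2(n+M).\tag{9}$$

Indeed, $2RK^\circ$ also contains every $\pm e_i$ and lies in $[-2R,2R]^n$. Start from the points $\pm e_i$. While some $v\in2RK^\circ$ lies outside $\tau$ times the convex hull of the chosen points, add $\pm v$. By separation and Lemma 3.3, this stops after at most $M$ steps. Dividing by $2R$ gives $Q$.

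**Algorithm 3.1 (Decomposition with predicted continuous variables)**

**Initialization.** Call the solver at $x=0$, and let $z_0=(x_0,y_0)$ be the resulting pair. Set $V=2R\omega+2(\sigma+\eta)$. If $V<V_{\min}$, return $z_0$.

**REPEAT**

1. For $i=1,\dots,n$, call the solver at one of the points $x_0\pm e_i$ lying in $X$. Store the pairs as $z_1,\dots,z_n$, and set $\nu=n$.
2. Let $K=\operatorname{conv}\{\pm(x_i-x_0):1\le i\le\nu\}$, and choose $Q$ as in (9).
3. For each $\ell\in Q$, search $C_\ell=\{c\in C_0:\ell^\top(x(c)-x_0)\ge\tau\}$ if it is nonempty. If a search returns a value of at most $f(z_0)+V/4$, with centroid $c$, do the following.
   - Write $x(c)$ as a convex combination of at most $n+1$ vertices of a unit lattice cell in $X$ containing it, and call the solver at these vertices.
   - Store the same combination of the resulting pairs as $z_{\nu+1}$, increase $\nu$ by one, and go to Step 2.
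4. Search $C_0$, replace $z_0$ by the returned pair, and halve $V$.

**UNTIL** $V<V_{\min}$. Return $z_0$.

**Theorem 3.1** *Let Assumption 1.1 hold and let $1\le k\le n$. For every solver with residual bounds $\delta$ and $\sigma$, Algorithm 3.1 makes $O(k^3N^3\log^5(2nR))$ calls and returns a feasible point $(\hat x,\hat y)$ of $P$ with*

$$f(\hat x,\hat y)-f^*\le16(\omega+\sigma)+8\left(\frac{672\,n}k\right)^{q^*}\eta.$$

*In particular, $O(n^3\log^5(2nR))$ calls give error $O(\omega+\sigma+n^{q^*}\eta)$. All implied constants are absolute.*

**Proof.** We show that $f(z_0)\le V$ at the start and end of every pass through the loop. Initially this follows from (7).

**Part I. All stored pairs have value at most $2V$.**

By (7), the pairs of Step 1 have value at most $V+\omega+2(\sigma+\eta)\le2V$.

In Step 3, $\varphi(x(c))\le5V/4+\omega$. Each vertex of the cell thus yields a pair of value at most $5V/4+2(\omega+\sigma+\eta)\le2V$. By convexity, the stored combination is feasible and satisfies the same bound. Hence the stored pairs always meet the hypothesis of Lemma 3.2.

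**Part II. Step 4 halves the bound.**

The differences $x_i-x_0$ satisfy the hypothesis of Lemma 3.3, because $Q\subset K^\circ$. Step 4 is therefore reached after at most $M$ returns to Step 2.

Let $x^*$ be an optimal assignment of $P$. We claim that $x^*-x_0\in\gamma K$ when Step 4 is reached.

Otherwise, the segment from $x_0$ to $x^*$ meets the boundary of $x_0+\gamma K$ at a point $x(\bar c)$ with $\bar c\in C_0$. Since $x_0$ is integral, $\varphi(x^*)\le\varphi(x_0)$, and convexity gives $\varphi(x(\bar c))\le f(z_0)\le V$. By (9), some $\ell\in Q$ satisfies $\ell^\top(x(\bar c)-x_0)\ge\gamma/\tau=\tau$. By Lemma 3.2, the search of $C_\ell$ would have passed the test in Step 3. This proves the claim.

Thus $x^*=x(\bar c)$ for some $\bar c\in C_0$. By Lemma 3.2, Step 4 returns a value of at most $f^*+V/4\le\omega+V/4\le V/2$. At termination $f(z_0)<V_{\min}$, and the error bound follows from $f^*\ge0$.

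**Part III. The number of calls.**

There are at most $\log_2(2R)$ passes. Each makes $O(M^2)$ searches of $O(M\log(2R))$ calls, and $O(nM)$ further calls. The total is $O(M^3\log^2(2R))$. ∎

The two theorems determine the best deterministic error up to a factor $O(\log^{q^*}n)$ when rounding and complementarity are not the dominant losses.

**Corollary 3.1** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\omega=\sigma=\eta$, $R\ge n^{2+q/2}$, and $(2n\log_2(2nR))^{c_2}\le T\le e^{c_1n}$. Under Assumption 1.1, the best worst-case error $\varepsilon(T)$ of deterministic methods with budget $T$ satisfies*

$$c_1\left(\frac n{\ln T}\right)^{q^*}\eta\ \le\ \varepsilon(T)\ \le\ c_2\left(\frac{n\ln n}{\ln T}\right)^{q^*}\eta.$$

**Proof.** The lower bound is Theorem 2.1(a). For the upper bound, take $k=\lfloor\ln T/(6\ln(2n))\rfloor$, which lies in $[1,n]$ for suitable constants. Then $(kN)^3\le(2n)^{3k}\le\sqrt T$. For large $c_2$, the remaining factor in the number of calls is also at most $\sqrt T$. ∎

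**Remark 3.1** Theorem 2.1(b) is also sharp up to logarithmic factors for polynomial budgets, when $\omega,\sigma\le\eta$. By [5, Corollary 1], if a Lipschitz convex function on a well-rounded body, such as a cube, can be evaluated within $\varepsilon/n$, then a randomized method attains expected error $O(\varepsilon)$. It uses $n^{4.5}$ evaluations, up to polylogarithmic factors.

Apply this to $\tilde\varphi(x)=\inf_{x'\in X}\{\varphi(x')+\omega\|x-x'\|_\infty\}$, which satisfies $\varphi-\omega\le\tilde\varphi\le\varphi$ on $X$. By (7), one call at the nearest assignment evaluates $\tilde\varphi$ within $2(\omega+\sigma+\eta)$. Rounding the final point gives expected error $O(n(\omega+\sigma+\eta))$.

## 4 Conclusions and final remarks

Suppose that $\omega$ and $\sigma$ are negligible. A stationarity tolerance of order $\mu^{1/q}\varepsilon^{1-1/q}$ then makes the perturbed problem of [13] accurate to $\varepsilon$. Without the pairwise assumptions, a deterministic method with polynomially many calls needs a tolerance smaller by a factor $n$, and this suffices. For randomized methods the factor is $n^{1-1/q}$. Both statements hold up to logarithms. The complementarity residual behaves differently, since it enters Theorem 3.1 with an absolute constant.

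The results count solver calls only, and the constants have not been optimized. Algorithm 3.1 is not proposed as a practical method. Its guarantee requires a box and feasible subproblems, and the term $\omega$ makes it informative only when the integer variables have wide ranges. We have not closed the logarithmic gap in Corollary 3.1, nor treated infeasible subproblems.

## A Appendix

### A.1 Well-conditioned hard instances

**Property A.1** *For $q=2$, the instances of Theorem 2.1 can be chosen so that every $f(x,\cdot)$ is strongly convex with Lipschitz derivative and condition number at most $3$.*

**Proof.** By the interpolation theorem of Taylor, Hendrickx, and Glineur [17], finitely many triples $(z_i,G_i,d_i)$ of points, values, and gradients come from a convex function with $4$-Lipschitz gradient if and only if

$$G_i-G_j-d_j^\top(z_i-z_j)\ge\tfrac18\|d_i-d_j\|^2\quad\text{for all }i,j.$$

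We check this for the data of Lemma 2.2. Here $\bar w=-1/4$, $t\ge4$, $\|a\|^2\le t$, and $w^2\le\|\xi\|^2/36$.

*Two points of type I.* The condition is $\|\xi'-\xi\|^2\ge3(w'-w)^2$, which follows from (2).

*Types I and II.* The two left sides are $\|\xi\|^2+(w\pm\bar w)^2-2w^2$, and the right side is $\frac12\|\xi\|^2+\frac12(w+\bar w)^2$. Both inequalities hold because $\frac12(w+\bar w)^2\le(w-\bar w)^2+4w^2$ and $6w^2\le\frac12\|\xi\|^2$.

*Types I and III.* The right side is

$$\tfrac12\|\xi\|^2-w+\tfrac12w^2+\tfrac18(\|a\|^2+1)\le\tfrac12\|\xi\|^2+w^2+\tfrac18t^2.$$

One left side is $\|\xi\|^2-w^2+t^2$, which is larger. The other is at least $3t^2+\|\xi\|^2-w^2-2t\|\xi\|$. It exceeds the bound by at least $\frac{23}8t^2-2t\|\xi\|+\frac49\|\xi\|^2\ge0$.

*Types II and III.* Both left sides are at least $t^2-1/4$, and the right side is at most $t^2/8$.

Use the resulting interpolant as $G$ in (3). Properties 1–4 remain valid, and $\Phi(\xi,\cdot)$ is $2$-strongly convex with $6$-Lipschitz derivative.

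The function $\min_y\Phi(\cdot,y)$ now has a $4$-Lipschitz gradient that vanishes at $u$. It is therefore $8\|u\|$-Lipschitz on $hX$. This replaces property 5, and the variation in Part IV of the proof of Theorem 2.1 is at most $8\|u\|^2/R=8Em/R\le n^3/R$. ∎
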